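# The Least Shaping Loss of Gray-Mapped LDGM Quantizers under the Density-Evolution Synchronization Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, He and Jiang gave density evolution (DE) conditions under which belief propagation supplies asymptotically exact marginals to the decimation steps of a low-density generator-matrix (LDGM) quantizer. How small a distortion these conditions permit was left to numerical optimization. We consider their variable-regular, Gray-mapped $2^K$-ary construction for mean-square error quantization, with the distortion taken to be that of the test channel. We prove that the least shaping loss allowed by the DE conditions is $(\pi^2\kappa_*+o(1))/\ln^2K$ bits as $K\to\infty$, where $\kappa_*>0$ is explicit. The full 1.53-dB shaping gain is thus approached, already with variable degree three, but a loss $\mathcal L$ requires an alphabet doubly exponential in $\mathcal L^{-1/2}$. If the conditions are waived for a vanishing initial fraction of the decimation, both this loss and the deficit in the area theorem can be made polynomially small in $K$.

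## I. Introduction

Scalar quantization loses 1.53 dB in mean-square error (MSE) against an ideal vector quantizer, and recovering this amount matters in both source coding and signal shaping. It can be recovered asymptotically with structured lattices [3], [4]. In simulations, very small losses have been obtained with low-density generator-matrix (LDGM) codes whose bits are Gray-mapped onto an $M$-ary alphabet, the encoder being belief propagation (BP) with decimation [1], [2].

The theory of these quantizers is due to Wang, He and Jiang [1]. They compare the encoder with an ideal one that decimates according to exact marginals and attains the distortion of the test channel. The BP marginals are asymptotically exact along the ideal trajectory if two conditions hold: density evolution (DE) has a single fixed point at every stage of decimation, and this fixed point is trivial at the start. These conditions serve as the constraint in degree distribution optimization. The loss caused by the finite alphabet decreases very rapidly with $M$, so one might expect the optimized loss to do the same. However, [1] does not show that it even tends to zero.

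Known results do not answer this question. For erasure sources, DE is scalar and capacity-achieving erasure codes can be dualized [5], [6]. For binary sources, spatial coupling has been studied by simulation and the cavity method [7]. In channel coding, uncoupled low-density parity-check ensembles are now known to achieve capacity under BP, by work of Mergen that is described and sharpened in [8]. There one has to exclude every nontrivial fixed point, whereas here a whole curve of nearly neutral fixed points must exist and be unique. Yu and Polyanskiy [9] prove uniqueness of nontrivial fixed points for pairwise interactions, which correspond to checks of degree two. Closest to our lower bound is the work of Etesami and Shokrollahi [10]. They showed that the fraction of degree-two checks in a capacity-achieving Raptor code is governed by the ratio of the channel's capacity to its mean squared reliability.

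This paper determines the least loss allowed by the DE conditions of [1], including the leading constant, as $M=2^K$ grows. It is of order $(\ln\ln M)^{-2}$. The reason is that all but a few of the $K$ label bits are almost known or almost erased, so DE is close to a scalar erasure recursion. This approximation breaks down at the very start of decimation, where mean squared reliability takes the place of mutual information. The scalar curve must therefore leave the origin with a positive slope. Being a power series with bounded coefficients, it cannot become flat again until a distance of order $\ln^{-2}K$.

The matching construction requires exact uniqueness of DE fixed points, with a stability margin much smaller than the fraction of noisy bits. We obtain it from an operator inequality between the variable-node and check-node operations. As in [1], the loss always refers to the distortion of the test channel, and the propagation of individual decimation errors is not analyzed.

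Section II formulates the problem and states the results. Section III develops the operator tools, Section IV proves the lower bound, Section V gives the construction, and Section VI lists what remains open. Auxiliary proofs are collected in the Appendix.

*Notational conventions*: $\log$ and information quantities are in base 2, and $H_2$ is the binary entropy function. Inequalities between self-adjoint operators refer to their quadratic forms, and a scalar in such an inequality stands for a multiple of the identity. The symbol $\Omega(X)$ denotes a quantity that is at least a positive constant times $X$.

## II. Problem Formulation and Performance Bounds

### A. $M$-ary MSE Quantization

Let $M=2^K$. The source symbol $y$ is uniform on $[0,M)$, the reconstruction is $u\in\mathbb Z_M$, and the distortion is $Z^2$ with $Z\triangleq(y-u)\bmod[-M/2,M/2)$. For $t>0$ the test channel is $p(u\mid y)=e^{-tZ^2}/G(y)$, where the normalization $G$ has period one. Hence $u$ is uniform, and $Z$ is independent of $u$ with pdf $e^{-tZ^2}/G(Z)$.

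We write $\sigma\triangleq(2t)^{-1/2}$ and $I_u\triangleq I(u;y)=K-H_{\rm d}(Z)$, where $H_{\rm d}$ is differential entropy. The *shaping loss* at rate $R$, in bits per symbol, is

$$\mathcal L\triangleq\tfrac12\log(2\pi e\,\mathrm E Z^2)+R-K=(R-I_u)+\mathcal L_0 .\tag{1}$$

Multiplication by $20\log_{10}2$ gives the loss in dB used in [1]. The *random-coding loss* $\mathcal L_0\ge0$ is the divergence of $Z$ from the Gaussian law of equal variance. The Gray label of $u$ consists of the bits $c_k=u_k\oplus u_{k+1}$, $0\le k<K$, where the $u_k$ are the binary digits of $u$ and $u_K=0$.

### B. Admissible Designs

A symmetric message density, or simply *density*, is determined by the law of the reliability $T\in[0,1]$, the absolute difference between the two probabilities in the message. We identify a density $\mathsf x$ with its sequence of moments $\mathsf x_m\triangleq\mathrm ET^{2m}$, $m\ge1$. The erasure-like density of information $p$ is then the constant sequence $p\mathbf 1$. The check-node operation is coordinatewise multiplication and is written as a product. The variable-node operation is written $\odot$. The mutual information of $\mathsf x$ is $I(\mathsf x)$, and $H\triangleq1-I$.

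Suppose each bit $c_l$, $l\ne k$, is observed through an independent symmetric channel with density $\mathsf z^{(l)}$. Let $S_k$ be the law of the reliability of the posterior of $c_k$ given $y$ and these observations. When all $\mathsf z^{(l)}$ equal $\mathsf z$, put $S(\mathsf z)\triangleq\frac1K\sum_kS_k$.

A *design* consists of $t$, a variable degree $d_b=j+1\ge2$, and a polynomial $v(p)=\sum_{d\ge1}v_dp^{d-1}$ with $v_d\ge0$ and $v(1)=1$, which is the edge-perspective check degree distribution. As in [1, Sec. V-C], the $K$ bits of a symbol have the same check degree. The rate is

$$R=K\Big/\Big(d_b\sum_dv_d/d\Big).\tag{2}$$

When a fraction $\beta$ of the information bits has been decimated, the fixed points of DE are the solutions of

$$\mathsf y=Y(\mathsf x)\triangleq\sum_dv_d\,\mathsf x^{d-1}S(\mathsf x^d),\qquad \mathsf x=\beta\mathbf 1+(1-\beta)\,\mathsf y^{\odot j}.\tag{3}$$

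Iteration from $\mathbf 0$ and from $\mathbf 1$ converges to the least and the greatest fixed point in the degradation order. The corresponding values of $I(\mathsf y^{\odot d_b})$ form the lower and upper BP curves $\underline I(\beta)$ and $\overline I(\beta)$.

**Definition 1.** A design is *admissible* if it satisfies the DE conditions of [1, Theorem 20 and Sec. V-C], namely

$$\overline I(0)=0,\qquad \underline I(\beta)=\overline I(\beta)\quad\text{for all }\beta\in[0,1].\tag{4}$$

The infimum of $\mathcal L$ over admissible designs is denoted by $\mathcal L^*(K)$.

Information and the Bhattacharyya parameter are strictly monotone under degradation, and the latter is multiplicative under $\odot$. Therefore (4) says exactly that (3) has one solution for each $\beta$, and that this solution is $\mathbf 0$ at $\beta=0$.

### C. The Least Shaping Loss

Let $W$ be standard Gaussian, and define

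$$T_a(x)\triangleq\mathrm E\,\mathrm{sgn}\sin2\pi(x+aW),\qquad \chi(a)\triangleq\int_0^1\Big[T_a^2-1+H_2\Big(\frac{1+T_a}2\Big)\Big]dx,$$

$$\kappa_\infty(\sigma)\triangleq\sum_{k\in\mathbb Z}\chi(2^k\sigma),\qquad \kappa_*\triangleq\min_{1\le\sigma\le2}\kappa_\infty(\sigma).\tag{5}$$

A rough numerical evaluation, not used below, gives $\kappa_*\approx0.18$.

**Theorem 1.** As $K\to\infty$,

$$\mathcal L^*(K)=\frac{\pi^2\kappa_*+o(1)}{\ln^2K}.\tag{6}$$

For each fixed odd $d_b\ge3$, there are admissible designs with this variable degree and $\mathcal L\le\big(\frac{d_b}{d_b-1}\pi^2\kappa_*+o(1)\big)/\ln^2K$.

It is suggested in [1, Sec. IV-F] that a small synchronization error may be worth tolerating. In the area theorem of [1], the total error per source symbol is measured by the deficit $I_u-R\int_0^1\underline I\,d\beta$. The next result shows that a small deficit changes the order of the loss.

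**Theorem 2.** There is a constant $c>0$ such that, for all large $K$, some design with $d_b=3$ satisfies

$$\mathcal L\le K^{-c},\qquad I_u-R\int_0^1\underline I\,d\beta\le K^{-c},$$

and $\underline I(\beta)=\overline I(\beta)$ for all $\beta\ge K^{-1-c}$.

The constant in (6) arises from

$$\kappa\triangleq K\big(S(\mathbf 0)_1-I(S(\mathbf 0))\big),$$

the total excess of mean squared reliability over information among the label bits.

**Proposition 3.** The function $\kappa_\infty$ is continuous, positive, and invariant under doubling of $\sigma$. Along any sequence of pairs $(K,t)$:

1. If $\mathcal L_0\to0$, then $\sigma\to\infty$ and $M/\sigma\to\infty$.
2. If $\sigma\to\infty$ and $M/\sigma\to\infty$, then $\kappa-\kappa_\infty(\sigma)\to0$.
3. If $K\to\infty$ and $\frac12\ln K\le\sigma\le\ln K$, then $\mathcal L_0=O(1/K)$.

*Proof:* See Appendix A. ∎

## III. Operators on Message Densities

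### A. Review of Message Densities and Their Properties

Let $\mathcal H$ be the real Hilbert space of sequences with inner product

$$\langle\mathsf a,\mathsf a'\rangle\triangleq\sum_{m\ge1}\gamma_m\mathsf a_m\mathsf a'_m,\qquad\gamma_m\triangleq\frac1{2m(2m-1)\ln2},$$

so that $\|\mathbf 1\|=1$. We use the following standard facts [11, Sec. II], [12, Ch. 4]. The densities form a compact convex set, on which both node operations are continuous and preserve degradation. The mean of an even convex function of $T$ cannot increase under degradation. Finally,

$$I(\mathsf a)=\langle\mathbf 1,\mathsf a\rangle,\qquad H(\mathsf a\odot\mathsf a')=\langle\mathbf 1-\mathsf a,\mathbf 1-\mathsf a'\rangle.\tag{7}$$

Three more linear functionals are needed, the last depending on an integer $N\ge1$:

$$b(\mathsf a)\triangleq1-\mathrm E\sqrt{1-T^2},\qquad\nu(\mathsf a)\triangleq\mathrm E\,T^2(1-T^2),\qquad\omega(\mathsf a)\triangleq\mathrm E\,T^2(1-T^2)^N.$$

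Here $1-b$ is the Bhattacharyya parameter. The functional $\nu$ measures the distance from the erasure-like densities, and $\omega\le\nu$ detects messages that are weak but not erased.

**Proposition 4.** Any densities $\mathsf a,\mathsf a'$ satisfy $b(\mathsf a\mathsf a')\ge b(\mathsf a)b(\mathsf a')$ and

$$\|\mathsf a-\mathsf a_1\mathbf 1\|^2=O(\nu(\mathsf a)),\qquad\|\mathbf 1-\mathsf a\|^2=O(1-\mathsf a_1),\tag{8}$$

$$\mathsf a_1+\mathsf a_1'-2\mathsf a_1\mathsf a_1'\le(\mathsf a\odot\mathsf a')_1\le1-(1-\mathsf a_1)(1-\mathsf a_1')-\nu(\mathsf a)\nu(\mathsf a'),\tag{9}$$

$$\mathsf a_1\mathsf a_1'-\omega(\mathsf a\mathsf a')\le(\mathsf a_1-\omega(\mathsf a))(\mathsf a_1'-\omega(\mathsf a')),\tag{10}$$

$$\omega(\mathsf a\odot\mathsf a')\ge\omega(\mathsf a)\big(1-\mathsf a_1'-3N\nu(\mathsf a')\big)+\omega(\mathsf a')\big(1-\mathsf a_1-3N\nu(\mathsf a)\big).\tag{11}$$

The value of $\nu$ on a $\odot$-product is at most twice the sum of its values on the factors. If $j\ge2$, every solution of (3) satisfies

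$$1-\mathsf x_1\ge(1-\beta)(1-\mathsf y_1)^j\Big(1+\tfrac1{36}\max\{\nu(\mathsf x),\nu(\mathsf y)\}^2\Big).\tag{12}$$

*Proof:* See Appendix B. ∎

### B. An Inequality between the Node Operations

Let $\mathcal D$ be the linear span of the densities. It is dense in $\mathcal H$, because it contains $(a^m)_{m\ge1}$ for every $a\in[0,1]$. Let $\mathcal K\subset\mathcal D$ be the convex cone generated by the differences $\mathsf a'-\mathsf a$ in which $\mathsf a$ is degraded with respect to $\mathsf a'$. The following lemma adapts a classical device for symmetrizable operators [13].

**Lemma 5.** Let $A:\mathcal D\to\mathcal D$ be linear and symmetric with $A\mathcal K\subseteq\mathcal K$, and let $\ell$ be either $I$ or $b$. If $\ell(A\Delta)\le\rho\,\ell(\Delta)$ for all $\Delta\in\mathcal K$, then $\|A\|\le\rho$.

*Proof:* Elements of $\mathcal K$ have nonnegative coordinates, and the coefficient of $\Delta_m$ in $b(\Delta)$ is of order $m^{-3/2}$. Thus $I=O(\ell)$ on $\mathcal K$. For a density $\mathsf a$,

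$$\|A^n\mathsf a\|^2=\langle\mathsf a,A^{2n}\mathsf a\rangle\le I(A^{2n}\mathsf a)=O(\rho^{2n}).$$

Hence $\|A^n\Delta\|=O(\rho^n)$ for each $\Delta\in\mathcal D$. This sequence is log-convex in $n$ by the Cauchy–Schwarz inequality, so $\|A\Delta\|\le\rho\|\Delta\|$. ∎

For a density $\mathsf z$, let $C_{\mathsf z}$ be coordinatewise multiplication by $\mathsf z$. Let $V_{\mathsf z}$ be the linear map with $V_{\mathsf z}(\mathsf a'-\mathsf a)=\mathsf z\odot\mathsf a'-\mathsf z\odot\mathsf a$. By (7),

$$\langle V_{\mathsf z}(\mathbf 1-\mathsf a),\mathbf 1-\mathsf a'\rangle=H(\mathsf z\odot\mathsf a\odot\mathsf a'),$$

so $V_{\mathsf z}$ is symmetric. It is affine in $\mathsf z$, and $V_{\mathsf z}V_{\mathsf z'}=V_{\mathsf z\odot\mathsf z'}$. Let $\Pi$ be the projection orthogonal to $\mathbf 1$, and put $g(\mathsf z)\triangleq\frac14\mathrm E[T^2;\,T^2\le\frac14]$.

**Proposition 6.** For every density $\mathsf z$, we have $\|V_{\mathsf z}\|\le\sqrt{1-\mathsf z_1}$ and

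$$V_{\mathsf z}+C_{\mathsf z}\le1-g(\mathsf z)\,\Pi.\tag{13}$$

*Proof:* Both operators preserve $\mathcal K$. Since $b(V_{\mathsf z}\Delta)=(1-b(\mathsf z))b(\Delta)$, Lemma 5 gives $\|V_{\mathsf z}\|\le1-b(\mathsf z)\le\sqrt{1-\mathsf z_1}$. The operator $A=V_{\mathsf z}+C_{\mathsf z}$ satisfies $A\mathbf 1=\mathbf 1$, so it preserves $I$, and Lemma 5 gives $A\le1$.

By affinity in $\mathsf z$, it remains to treat densities supported on $T^2\le1/4$. For these, $\|V_{\mathsf z}\|\le1-\mathsf z_1/2$, and $\mathsf z_m\le\mathsf z_1/4$ for $m\ge2$. The quadratic form of $A$ is therefore at most $1-\mathsf z_1/4$ on unit vectors with vanishing first coordinate. For $\Delta\perp\mathbf 1$, applying this to $\Delta-\Delta_1\mathbf 1$ gives

$$\langle\Delta,A\Delta\rangle+\Delta_1^2\le(1-\mathsf z_1/4)(\|\Delta\|^2+\Delta_1^2),$$

which implies (13). ∎

### C. The Gray Mapping

Put $s(q)\triangleq I(S(q\mathbf 1))$. The next proposition expresses the fact that only the bits with $2^k$ comparable to $\sigma$ are noisy.

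**Proposition 7.** For any $K$ and $t$, the map $S$ has a self-adjoint derivative $S'(\mathsf z)$, bounded uniformly in $\mathsf z$, and $\int_0^1s=I_u/K$. If $1\le\sigma\le M$, the following hold with absolute constants.

1. $I_u=\log(M/\sigma)+O(1)$. The quantities $\|KS(\mathsf z)-I_u\mathbf 1\|$, $|Kb(S(\mathsf z))-I_u|$ and $K\|S'(\mathsf z)\|$ are $O(1)$.
2. $K|\langle\mathbf 1,(S'(\mathsf z)-S'(\mathsf z'))\mathbf 1\rangle|=O(\|\mathsf z-\mathsf z'\|^{1/2})$.
3. For each integer $B\ge1$ there is a polynomial $\tilde s$ of degree at most $2B+1$ with $\tilde s(0)=s(0)$ and $|\tilde s-s|+|\tilde s'-s'|=O(2^{-B/6}/K)$ on $[0,1]$. The absolute values of the coefficients of $K\tilde s-I_u$ sum to $O(9^B)$.
4. If $\sigma$ and $M/\sigma$ are sufficiently large, then $S(\mathbf 1)_1\le1-\frac1{2K}$ and $\omega(S(\mathbf 0))=\Omega(N^{-3/2}/K)$.

*Proof:* See Appendix C. ∎

The derivative of $Y$ at $\mathsf z$ is thus the self-adjoint operator

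$$Q_{\mathsf z}=\sum_dv_d\Big[(d-1)C_{\mathsf z}^{d-2}C_{S(\mathsf z^d)}+d\,C_{\mathsf z}^{d-1}S'(\mathsf z^d)C_{\mathsf z}^{d-1}\Big].\tag{14}$$

### D. Area and Uniqueness of Fixed Points

The erasure approximation of $Y$ and its ideal shape [6] are, respectively,

$$f(p)\triangleq\sum_dv_dp^{d-1}s(p^d),\qquad\Phi(p)\triangleq1-(1-p)^{1/j}=\sum_{d\ge2}\phi_dp^{d-1}.$$

By (2), $d_b\int_0^1f=I_u/R$. We use a form of the potential of [11] that involves only the check side:

$$\Psi(\mathsf x)\triangleq(j+1)\int_0^1\langle\mathsf x,\mathbf 1-Y(\lambda\mathsf x)\rangle\,d\lambda+j\langle\mathbf 1-\mathsf x,\mathbf 1-Y(\mathsf x)\rangle-j.$$

On erasure-like densities it equals

$$\psi(p)\triangleq\Psi(p\mathbf 1)=(j+1)\int_0^p(\Phi-f)+j(1-p)(\Phi-f)(p),\tag{15}$$

so $\Psi(\mathbf 1)=1-I_u/R$. Since $Q$ is self-adjoint, the integral in $\Psi$ has gradient $\mathbf 1-Y(\mathsf x)$. Using $1-\Phi=j(1-p)\Phi'$, and applying $\Phi$ coordinatewise, we get for $\mathsf z_1<1$

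$$\nabla\Psi(\mathsf z)=\Phi(\mathsf z)-Y(\mathsf z)+j\big(\Phi'(C_{\mathsf z})-Q_{\mathsf z}\big)(\mathbf 1-\mathsf z).\tag{16}$$

The following is the version of the area theorem [1], [14] that we need.

**Proposition 8.** Suppose that (3) has a unique solution $\mathsf x(\beta)$ for each $\beta\in[\beta_0,1]$. Then $\mathsf x(\beta)$ is continuous and nondecreasing. With $h\triangleq H(\mathsf y^{\odot d_b})=1-\underline I$,

$$\Psi(\mathsf x(\beta))-\Psi(\mathsf x(\beta_0))=\int_{\beta_0}^\beta h.$$

In particular, an admissible design has $v_1=0$ and $\int_0^1h=1-I_u/R\ge0$.

*Proof:* See Appendix D. ∎

**Proposition 9.** Let $j$ be even, $\alpha\triangleq1-1/j$ and $\zeta>0$. Let $\mathsf x,\mathsf x'$ be fixed points at the same $\beta$. Every $\mathsf z$ on the segment between them has $V_{\mathsf z}\ge0$, so we may put

$$A_{\mathsf z}\triangleq\tfrac1j(V_{\mathsf z}+\zeta)^{-\alpha}.$$

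If $-\rho A_{\mathsf z}\le Q_{\mathsf z}\le\rho A_{\mathsf z}$ along the segment, and $\rho(1-\beta)^{1/j}<1$, then $\mathsf x=\mathsf x'$.

*Proof:* We have $V_{\mathsf x}=(1-\beta)V_{\mathsf y}^j\ge0$, and likewise for $\mathsf x'$. Let $A$ and $Q$ be the averages of $A_{\mathsf z}$ and $Q_{\mathsf z}$ over the segment. By (3), $\Delta=\mathsf x'-\mathsf x$ satisfies

$$\Delta=PQ\Delta,\qquad P=(1-\beta)\sum_{i=0}^{j-1}V_{\mathsf y}^iV_{\mathsf y'}^{j-1-i}.$$

Put $X=(V_{\mathsf x}+\zeta)^{1/j}$ and $X'=(V_{\mathsf x'}+\zeta)^{1/j}$. All the $V$-operators commute, so the average defining $A$ can be computed as for scalars. It gives $A^{-1}=\sum_{i=0}^{j-1}X^iX'^{\,j-1-i}$.

Since $X\ge(1-\beta)^{1/j}|V_{\mathsf y}|$, and likewise for $X'$, we obtain $\|A^{1/2}PA^{1/2}\|\le(1-\beta)^{1/j}$. The hypothesis gives $\|A^{-1/2}QA^{-1/2}\|\le\rho$. The product of these two operators fixes $A^{1/2}\Delta$, so $\Delta=0$. ∎

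## IV. The Lower Bound

The constant $\pi^2$ comes from a known extremal property of band-limited functions (cf. [15]).

**Lemma 10.** Let $F$ be an even entire function of exponential type at most $\tau$. Suppose that $F(0)=0$, and that on $[0,\infty)$ the function $F$ is real, nondecreasing and at most $A$. Then $F''(0)\le A\tau^2/8$.

*Proof:* See Appendix E. ∎

**Theorem 11.** Along any sequence of admissible designs with $\sigma\to\infty$ and $M/\sigma\to\infty$,

$$\liminf\frac{(R-I_u)\ln^2I_u}{\kappa}\ge\pi^2.$$

The variable degree and the check degrees may vary arbitrarily along the sequence.

*Proof:* Put $\varepsilon=1/I_u\to0$ and $L=\ln I_u$. By Proposition 3, $\kappa$ stays between two positive constants. Suppose that $R-I_u\le A\kappa/L^2$ along a subsequence, so that

$$\int_0^1h\le A\kappa\varepsilon/L^2.\tag{17}$$

We fix $r\in(0,1)$ and show that $A\ge\pi^2r$. Implied constants depend only on $r$ and $A$. If $j=1$, then $v_1=0$ and (2) give $R-I_u\ge K-I_u\to\infty$. We may therefore assume $j\ge2$.

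*1) The slope at the origin.* As $\beta\downarrow0$, the moment $\mathsf x_1$ is positive and tends to zero. We have $\mathsf x_1\ge\mathsf y_1\ge v_2S(\mathbf 0)_1\mathsf x_1$, while (9) gives $\mathsf x_1\ge j\mathsf y_1-O(j^2\mathsf y_1^2)$. Hence $jv_2S(\mathbf 0)_1\le1$, which is the counterpart of the degree-two condition in [10]. By (15) and Proposition 7,

$$\psi'(0)=1-jv_2s(0)\ge\frac{\kappa}{KS(\mathbf 0)_1}=\kappa\varepsilon(1+O(\varepsilon)).\tag{18}$$

*2) The degree distribution is nearly ideal.* Let $\bar v=(I_u/K)v$. Since $d_b\int_0^1\bar v=I_u/R\le1$, the coefficient of $p^{d-1}$ in $j\bar v$ is at most $d$. Thus $j\bar v$ and $j\bar v'$ are $O(1)$ on $[0,r]$.

For $p\in[0,r]$, let $\beta(p)$ be the least $\beta$ with $\mathsf x(\beta)_1=p$. At this fixed point, (7) gives

$$h\ge(1-\beta)h=\langle\mathbf 1-\mathsf x,\mathbf 1-\mathsf y\rangle\ge(1-r)^2.$$

As $h$ is nonincreasing, (17) implies $\beta(p)=O(\varepsilon)$. Now (12) gives $j\mathsf y_1\ge j\Phi(p)-O(\varepsilon)$, and Proposition 7 gives $\mathsf y_1\le(1+O(\varepsilon))\bar v(p)$.

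For the opposite inequality, consider a fixed point with $b(\mathsf x)=p$. There $1-p\le(1-b(\mathsf y))^j$, so Propositions 4 and 7 yield

$$\Phi(p)\ge b(\mathsf y)\ge(1-O(\varepsilon))\bar v(p).$$

This proves the first of the two bounds

$$j|\Phi-\bar v|=O(\varepsilon),\qquad j|\Phi'-\bar v'|=O(\varepsilon L^2)\qquad\text{on }[0,r].\tag{19}$$

For the second, truncate $j(\Phi-\bar v)$ at a degree $n=O(L)$ for which the remainder and its derivative are at most $\varepsilon$ on $[0,r]$. Then apply Markov's inequality $\max|P'|\le(2n^2/r)\max|P|$ on $[0,r]$ to the resulting polynomial $P$.

*3) The function $\psi$ is nearly monotone.* At $\beta(p)$ we now have $\mathsf y_1\le\Phi(p)+O(\varepsilon/j)$. Substitution into (12) gives $\nu(\mathsf x)^2=O(\varepsilon)$, so $\|\mathsf x-p\mathbf 1\|=O(\varepsilon^{1/4})$ by (8).

On the segment from $\mathsf x$ to $p\mathbf 1$, all coordinates are at most $r$. If $Y(\mathsf z)$ is replaced by $\bar v(\mathsf z)$ and $Q_{\mathsf z}$ by $\bar v'(C_{\mathsf z})$, the vector (16) changes by $O(\varepsilon)$ in norm, by (14) and Proposition 7. Thus (19) gives $\|\nabla\Psi\|=O(\varepsilon L^2)$ on this segment. Proposition 8 now shows that

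$$\psi(p)=\int_0^{\beta(p)}h+O(\varepsilon^{5/4}L^2),\qquad0\le p\le r.\tag{20}$$

*4) Analytic continuation.* Take $\tilde s$ from Proposition 7 with $B=\lfloor L/3\rfloor$, so that $9^B\le I_u$. Define $\tilde\psi$ by (15), with $\tilde s$ in place of $s$. Then $\tilde\psi$ is analytic and $O(1)$ on the disc $|p|\le r$. Moreover $\tilde\psi(0)=0$, $\tilde\psi'(0)=\psi'(0)$, and $\tilde\psi-\psi=o(\varepsilon/L^2)$ on $[0,r]$. Put

$$F(w)=\frac{L^2}{\kappa\varepsilon}\,\tilde\psi(w^2/L^2),\qquad|w|\le L\sqrt r.$$

By (17) and (20), $|F|\le A+o(1)$ on the real diameter of this disc. On the circle, $|F|\le e^{L+o(L)}$.

We next use harmonic measure, as is customary for power series with bounded coefficients (cf. [16]). The function $\frac4\pi|\mathrm{Im}\,\mathrm{artanh}(w/(L\sqrt r))|$ is harmonic in each half-disc, vanishes on the diameter, and equals one on the circle. The maximum principle for $\ln|F|$ therefore gives, uniformly on bounded sets,

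$$|F(w)|\le(A+o(1))\,e^{\tau|\mathrm{Im}\,w|},\qquad\tau=\frac4{\pi\sqrt r}.$$

By Montel's theorem, a subsequence converges locally uniformly to an entire function. This limit satisfies the hypotheses of Lemma 10 by (20), and its second derivative at zero is at least $2$ by (18). Hence $A\ge16/\tau^2=\pi^2r$. ∎

## V. Designs That Attain the Bound

### A. The Degree Distribution

Fix an even $j$ and $r\in(0,1)$. Let $K$ be large, and choose $\sigma\in[\frac12\ln K,\ln K]$ with $\kappa_\infty(\sigma)=\kappa_*$. In this section

$$\varepsilon\triangleq\frac{\ln K}K,\qquad D\triangleq\lceil K^\delta\rceil,\qquad\xi\triangleq D^{-100j},\qquad N\triangleq\lceil7\ln K\rceil.$$

We write $X\lesssim X'$ if $X\le D^aX'$ for an exponent $a$ that depends only on $j$. Finitely many such exponents occur. The constant $\delta\in(0,(1-r)/6)$ is taken so small that all these powers of $D$, and those written explicitly, are below $K^{1/100}$. Implied constants may depend on $j$, $r$ and $\delta$.

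Since $K-I_u=O(\ln\ln K)$, Proposition 7 gives, for every density $\mathsf z$,

$$\max\big\{1-S(\mathsf z)_1,\ \|\mathbf 1-S(\mathsf z)\|,\ 1-b(S(\mathsf z)),\ \|S'(\mathsf z)\|\big\}\le\varepsilon.\tag{21}$$

The stability margin at the origin is supplied by the extremal function of Lemma 10. Let $\mathrm{jinc}(w)=2J_1(w)/w$, where $J_1$ is the Bessel function, and put

$$J(p)\triangleq\mathrm{jinc}^2\Big(\frac{2r\ln K}\pi\,\mathrm{artanh}\sqrt{rp}\Big).$$

Let $\mu(p)$ be the Taylor polynomial of degree $K$ of $\frac\kappa{jK}J(p)+\frac2{KD}$. Take $\tilde s$ from Proposition 7 with $B=\lceil18\log D\rceil$. Let $\Phi_0$ be the part of the series $\Phi$ with $d\le K^{2j}$, and let $\Phi_1$ be the part with $D<d\le K^{2j}$. We define

$$e(p)\triangleq\sum_{d\le D}\phi_dp^{d-1}\big(1-\tilde s(p^d)\big)-\int_0^p\mu,\qquad v\triangleq\Phi_0+e-\eta\Phi_1,$$

where $\eta$ is determined by $v(1)=1$.

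**Proposition 12.** The polynomial $v$ is a degree distribution with $v_1=0$ and $v_d\ge\phi_d/2$ for $2\le d\le K^{2j}$. We have $8\varepsilon\le\eta\le\varepsilon D$ and, on $[0,1]$,

$$v'=(1+O(\varepsilon D))\Phi_0',\qquad v'\le(1-\eta)\Phi_0'+O(\varepsilon D^2),\tag{22}$$

$$\Phi_0'-f'\ge\frac1{2KD}.\tag{23}$$

Moreover,

$$v_2S(\mathbf 0)_1\le\frac1j-\frac1{KD},\tag{24}$$

$$1-\frac{I_u}R\le(j+1)\int_0^1\mu+O(\varepsilon/D)\le\Big(\frac{j+1}j\cdot\frac{\pi^2\kappa_*}{r^3}+o(1)\Big)\frac1{K\ln^2K}.\tag{25}$$

*Proof:* See Appendix F. ∎

### B. The Shape of the Fixed Points

Inequality (23) provides a margin only in the erasure direction $\mathbf 1$. To control the other directions, we show that the fixed points are close to erasure-like, yet contain far more weak messages than the noisy bits inject in one iteration.

**Proposition 13.** Let $\mathsf x$ be a fixed point at some $\beta\le K^{-1/2}$, and let $p=\mathsf x_1$.

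1. $\nu(\mathsf x)=O(K^{-1/4})$.
2. If $p\le\xi$, then $\beta<1/(KD)$. If $p\ge1-\xi$, then $\beta=\Omega(1/K)$.
3. If $\xi/2\le p\le1-\xi/2$, then $g(\mathsf x)\gtrsim K^{-3/4}$.

*Proof:* Integrating (22) from $p$ to $1$, and using $1-\Phi_0(1)=O(K^{-2})$, gives

$$1-\mathsf y_1\ge1-v(p)\ge(1-O(\varepsilon D))(1-p)^{1/j}-O(K^{-2}).\tag{26}$$

1) If $1-p<1/K$, then $\nu(\mathsf x)<1/K$. Otherwise (12) and (26) show that both $\nu(\mathsf x)^2$ and $\nu(\mathsf y)^2$ are $O(\beta+\varepsilon D)=O(K^{-1/2})$.

2) If $p\le\xi$, put $q=b(\mathsf x)\le\xi$. Then $b(\mathsf y)\ge(1-\varepsilon)v(q)\ge\Phi(q)-O(\varepsilon D\xi)$. The identity $1-q=(1-\beta)(1-b(\mathsf y))^j$ now gives $\beta=O(\varepsilon D\xi)$.

If $p\ge1-\xi$, we use $\mathsf y_1\le v(p)S(\mathbf 1)_1\le v(p)(1-\frac1{2K})$. Since $v(p)\ge1/2$ and $\varepsilon D\xi^{1/j}=o(1/K)$, (26) improves to

$$1-\mathsf y_1\ge(1-p)^{1/j}+\Omega(1/K).$$

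Then (12) gives $\beta=\Omega(1/K)$.

3) Write $w=\omega(\mathsf x)=O(K^{-1/4})$. By (10) and (21),

$$\omega(\mathsf y)\ge(1-\varepsilon)\big(v(p)-v(p-w)\big)+\Sigma,\qquad\Sigma\triangleq\sum_dv_d(p-w)^{d-1}\omega(S(\mathsf x^d)).$$

Take the least $d\ge2$ with $p^d\le1/D$. Then $d\lesssim1$ and $v_d(p-w)^{d-1}\gtrsim1$. The function $T^2(1-T^2)^N$ becomes convex when a suitable $O(N^2)$ multiple of $T^2$ is added. By Proposition 7, therefore,

$$\omega(S(\mathsf x^d))\ge\omega(S(\mathbf 0))-O(N^2)\big(S(\mathsf x^d)-S(\mathbf 0)\big)_1\ge\frac{\Omega(N^{-3/2})-O(N^2/D)}K.$$

Hence $\Sigma\gtrsim1/K$.

On the variable side, induction with (11), (9) and $\nu(\mathsf y^{\odot i})\le2i\nu(\mathsf y)$ gives

$$w\ge(1-\beta)\big[j(1-\mathsf y_1)^{j-1}-O(N\nu(\mathsf y))\big]\omega(\mathsf y).$$

Note that $1/\Phi'(p)=j(1-p)^{1-1/j}\gtrsim1$, and that $\Phi'-\Phi_0'$ is exponentially small on $[0,p]$. Using (22) and (26), the two bounds become

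$$\omega(\mathsf y)\ge(1-\rho)\Phi'(p)w+\Sigma,\qquad w\ge(1-\rho)\,\omega(\mathsf y)/\Phi'(p),$$

with some $0<\rho\lesssim K^{-1/4}$. Together they give $\rho w\gtrsim1/K$, so $w\gtrsim K^{-3/4}$. Finally, $4g(\mathsf x)\ge w-(3/4)^N\ge w-K^{-2}$. ∎

### C. The Synchronization Conditions

Choose $\zeta\in(0,\xi)$ so small that $\frac1j(1+\zeta-p)^{-\alpha}\ge\Phi_0'(p)-K^{-2}$ on $[0,1]$. This is possible because the left side is at least $(1+\zeta)^{-\alpha}\Phi_0'(p/(1+\zeta))$. Define $A_{\mathsf z}$ as in Proposition 9.

**Proposition 14.** Let $\mathsf z$ be a density with $V_{\mathsf z}\ge0$, and let $p=\mathsf z_1$. Then

$$-\tfrac12A_{\mathsf z}\le Q_{\mathsf z}\le(1+O(\varepsilon D))A_{\mathsf z}.\tag{27}$$

Moreover, $Q_{\mathsf z}\le A_{\mathsf z}-K^{-2}$ in each of the following cases:

1. $p\le\xi$;
2. $p\ge1-\xi$;
3. $\xi<p<1-\xi$, $\nu(\mathsf z)=O(K^{-1/4})$ and $g(\mathsf z)\gtrsim K^{-3/4}$.

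*Proof:* Put $g=g(\mathsf z)$ and $U_\lambda=(\lambda+\zeta+1-C_{\mathsf z})^{-1}$. Proposition 6 gives $0<\lambda+\zeta+V_{\mathsf z}\le U_\lambda^{-1}-g\Pi$, and hence

$$(\lambda+\zeta+V_{\mathsf z})^{-1}\ge U_\lambda+gU_\lambda\Pi U_\lambda.$$

We insert this into the formula $x^{-\alpha}=\frac{\sin\pi\alpha}\pi\int_0^\infty\lambda^{-\alpha}(\lambda+x)^{-1}d\lambda$, as in the usual proof of the Löwner–Heinz inequality. The result is

$$A_{\mathsf z}\ge\Phi_0'(C_{\mathsf z})-K^{-2}+\Omega(g)\int_1^2U_\lambda\Pi U_\lambda\,d\lambda.\tag{28}$$

By (14) and (21),

$$-2\varepsilon v'(C_{\mathsf z})\le Q_{\mathsf z}\le(1+2\varepsilon)v'(C_{\mathsf z}).\tag{29}$$

Since $\Phi_0'\ge1/j$, these bounds and (22) prove (27).

*Case 1.* Separating the term $d=2$ in (14), we get

$$Q_{\mathsf z}\le v_2S(\mathbf 0)_1+v'(C_{\mathsf z})-v_2+O(\varepsilon\xi).$$

Appendix F shows that $e''=O(D^{62}/K)$, so $v'-v_2\le\Phi_0'-1/j+O(\xi D^{62}/K)$ on $[0,\xi]$. With (24), this gives $Q_{\mathsf z}\le\Phi_0'(C_{\mathsf z})-1/(2KD)$. Now apply (28).

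*Case 2.* Here $\|V_{\mathsf z}\|\le\sqrt\xi$, so $A_{\mathsf z}\ge\Omega(\xi^{-1/4})$. Average this bound and (28) with weights $\eta/2$ and $1-\eta/2$:

$$A_{\mathsf z}\ge(1-\eta/2)\Phi_0'(C_{\mathsf z})-K^{-2}+\Omega(\varepsilon\xi^{-1/4}).$$

By (22) and (29), $Q_{\mathsf z}\le(1-\eta/2)\Phi_0'(C_{\mathsf z})+O(\varepsilon D^2)$. The claim follows because $\xi^{-1/4}\ge D^{50}$.

*Case 3.* Let $E=\Phi_0'(C_{\mathsf z})-Q_{\mathsf z}$, that is,

$$E=(\Phi_0-v)'(C_{\mathsf z})+\sum_dv_d(d-1)C_{\mathsf z}^{d-2}(1-C_{S(\mathsf z^d)})-\sum_dv_dd\,C_{\mathsf z}^{d-1}S'(\mathsf z^d)C_{\mathsf z}^{d-1}.\tag{30}$$

The first and third terms have norm $\lesssim1/K$. The second is a nonnegative multiplication operator that sends $\mathbf 1$ to a vector of norm $\lesssim1/K$. Thus $E\ge-\varepsilon_1$ and $\|E\mathbf 1\|\le\varepsilon_1$, with $\varepsilon_1\lesssim1/K$.

If $\mathsf z$ is replaced by $p\mathbf 1$, then $\langle\mathbf 1,E\mathbf 1\rangle$ becomes $\Phi_0'(p)-f'(p)$. To bound the change, note that by (8)

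$$\|\mathsf z^i-p^i\mathbf 1\|\le ip^{i-1}\|\mathsf z-p\mathbf 1\|=O(ip^{i-1}K^{-1/8}).$$

For the first term of (30), use $|(\Phi_0-v)''|\le|e''|+\eta\Phi''\lesssim1/K$ on $[0,p]$. For the second, use (21). For the third, use (21) and part 2 of Proposition 7. The sums over $d$ cost a factor $\lesssim1$ because $p<1-\xi$. The total change is therefore $\lesssim K^{-1-1/16}$, and (23) yields

$$\langle\mathbf 1,E\mathbf 1\rangle\ge m_0\triangleq\frac1{4KD}.$$

Now fix $\Delta\in\mathcal H$. Choose $\lambda\in[1,2]$ to minimize $\|\Pi U_\lambda\Delta\|$, and call the minimum $\varrho$. Write $U_\lambda\Delta=a'\mathbf 1+\Pi U_\lambda\Delta$. Applying $U_\lambda^{-1}$ gives $\Delta=a\mathbf 1+\Delta'$, where

$$a=a'(\lambda+\zeta+1-p),\qquad\Delta'=a'(p\mathbf 1-\mathsf z)+U_\lambda^{-1}\Pi U_\lambda\Delta.$$

Hence $\|\Delta'\|^2=O(K^{-1/4}a^2+\varrho^2)$. The bounds on $E$ give

$$\langle\Delta,E\Delta\rangle\ge m_0a^2-2\varepsilon_1|a|\,\|\Delta'\|-\varepsilon_1\|\Delta'\|^2\ge\frac{m_0}2a^2-\varepsilon_2\|\Delta'\|^2,$$

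where $\varepsilon_2=\varepsilon_1+2\varepsilon_1^2/m_0\lesssim1/K$. We have $\varepsilon_2K^{-1/4}=o(m_0)$ and $\varepsilon_2+m_0=o(g)$. Thus (28) gives

$$\langle\Delta,(A_{\mathsf z}-Q_{\mathsf z}+K^{-2})\Delta\rangle\ge\langle\Delta,E\Delta\rangle+\Omega(g)\varrho^2\ge\frac{m_0}4(a^2+\varrho^2)=\Omega(m_0)\|\Delta\|^2.$$

Since $K^{-2}=o(m_0)$, this proves the claim. ∎

*Proof of Theorem 1:*

*Direct part*: Let $\mathsf x,\mathsf x'$ be fixed points at the same $\beta$. If $\beta>K^{-1/2}$, they coincide by (27) and Proposition 9.

Suppose that $\beta\le K^{-1/2}$, and consider a density $\mathsf z$ on the segment between them with $\xi<\mathsf z_1<1-\xi$. By part 2 of Proposition 13, it is impossible for one endpoint to have first moment below $\xi/2$ and the other above $1-\xi/2$. Hence at least one endpoint has its first moment in $[\xi/2,1-\xi/2]$. If only one does, its weight in $\mathsf z$ is at least $\xi/2$. As $\nu$ and $g$ are linear, Proposition 13 places $\mathsf z$ in case 3 of Proposition 14. All other points of the segment fall under case 1 or case 2.

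Since $A_{\mathsf z}\le\zeta^{-\alpha}$, Proposition 9 applies with some $\rho<1$, and again $\mathsf x=\mathsf x'$. At $\beta=0$ the unique fixed point is $\mathbf 0$, because $v_1=0$. The design is therefore admissible.

By (1), (25) and Proposition 3,

$$\limsup_{K\to\infty}\mathcal L\ln^2K\le\frac{j+1}j\cdot\frac{\pi^2\kappa_*}{r^3}.$$

Letting $r\to1$ proves the statement for fixed odd $d_b$. Letting $j\to\infty$ afterwards gives the upper bound in (6).

*Converse part*: Consider admissible designs with $K\to\infty$ and $\mathcal L=O(\ln^{-2}K)$. Both terms in (1) are nonnegative, so $\mathcal L_0\to0$. By Proposition 3, Theorem 11 applies and $\kappa\ge\kappa_*-o(1)$. Since $I_u\le K$, we obtain $\mathcal L\ge(\pi^2\kappa_*-o(1))/\ln^2K$. ∎

### D. Allowing a Small Synchronization Error

*Proof of Theorem 2:* Take $j=2$ and omit the term containing $J$, so that $\mu=2/(KD)$. That term was needed only for (24) and for case 1 of Proposition 14. By (25) and Proposition 3, we now have $\mathcal L=O(\ln K/D)$.

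Put $\beta_0=1/(KD)$. For $\beta_0\le\beta\le K^{-1/2}$, Proposition 13 shows that every fixed point has $\mathsf x_1>\xi$. Case 1 therefore never arises, and the preceding proof gives uniqueness for all $\beta\ge\beta_0$.

The fixed point $\mathsf x$ at $\beta_0$ has $p=\mathsf x_1<1-\xi$ and $\|\mathsf x-p\mathbf 1\|=O(K^{-1/8})$. By (16), (21), (22) and (30), $\|\nabla\Psi\|\lesssim1/K$ between $\mathsf x$ and $p\mathbf 1$. Also $\psi(p)\ge0$, because (23) implies $f\le\Phi$. Thus $\Psi(\mathsf x)\ge-\beta_0$, and Proposition 8 yields

$$\int_0^1(1-\underline I)\,d\beta\le\beta_0+\Psi(\mathbf 1)-\Psi(\mathsf x)\le1-\frac{I_u}R+2\beta_0.$$

The deficit is at most $2R\beta_0=O(1/D)$, so $c=\delta/2$ suffices. ∎

## VI. Conclusion and Future Work

For the Gray-mapped construction of [1], the DE conditions allow the full shaping gain to be approached, and the least loss they allow is asymptotic to $\pi^2\kappa_*/(\ln\ln M)^2$. No choice of degrees or of test channel improves on this. The slow convergence is caused by the conditions at the start of decimation, since waiving them there gives a loss polynomially small in $\log M$.

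These results are asymptotic and give no numerical bound at the small alphabets used in practice. The lower bound also relies on the Gray mapping and on a regular variable degree, and it would be useful to know whether other mappings or irregular variable degrees avoid it. Finally, Theorem 2 bounds the synchronization error in terms of information only. Its effect on the distortion of a practical encoder, and the best exponent $c$, remain to be determined.

## Appendix: Proofs

### A. Proof of Proposition 3

The integrand defining $\chi$ is positive whenever $0<|T_a|<1$. Also $\chi(a)=O(\sqrt a)$ as $a\to0$, and $\chi$ decays exponentially as $a\to\infty$. The stated properties of $\kappa_\infty$ follow.

1) By Pinsker's inequality, $Z/\sqrt{\mathrm EZ^2}$ tends to a standard Gaussian. If $M/\sigma$ stays bounded along a subsequence, then $Z/M$ has a uniformly bounded pdf on $[-\frac12,\frac12]$. The normalized variable is then uniformly bounded, a contradiction. So $M/\sigma\to\infty$.

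If $\sigma\to\sigma_0<\infty$ along a subsequence, then $Z$ converges in law and in second moment, since its pdf is at most $\min\{1,e^{-t(z^2-1/4)}\}$. For $\sigma_0=0$ the limit is uniform on $[-\frac12,\frac12]$. Otherwise its pdf is a Gaussian divided by a nonconstant periodic function. Neither limit is Gaussian.

2) The contribution of bit $k$ to $\kappa$ is $O(2^{-|k-\log\sigma|/2})$, by (31) below. When $k-\log\sigma$ stays bounded, $(-1)^{c_k}$ is a square wave in $u$ of period $2^{k+2}$, and the posterior of $Z/\sigma$ tends to the standard Gaussian law uniformly in $y$. That contribution is thus $\chi(2^{-k-2}\sigma)+o(1)$. Dominated convergence completes the argument.

3) $\mathcal L_0$ is at most the divergence of $Z$ from the centered Gaussian of variance $\sigma^2$, which is $\mathrm E\log(\sqrt{2\pi}\sigma/G(Z))$. By Poisson summation,

$$G=\sqrt{2\pi}\,\sigma\big(1+O(e^{-2\pi^2\sigma^2}+e^{-M^2/(9\sigma^2)})\big).\qquad∎$$

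### B. Proof of Proposition 4

The bounds (8) follow from $0\le\mathsf a_1-\mathsf a_m\le\min\{1,m\nu(\mathsf a)\}$ and $1-\mathsf a_m\le\min\{1,m(1-\mathsf a_1)\}$.

The other statements, except (12), are affine in each density. We may therefore take $T^2$ to be constant, with values $a$ and $a'$. The inequality for $b$ follows from $b=a/(1+\sqrt{1-a})$ and $\sqrt{1-aa'}\le\sqrt{1-a}+\sqrt{1-a'}$. Inequality (10) reduces to

$$1-(1-aa')^N\le\big(1-(1-a)^N\big)\big(1-(1-a')^N\big).$$

This holds because a simultaneous success in two independent sequences of $N$ trials requires a success in each.

Put $x=\sqrt{aa'}$, and assume $x<1$, the remaining case being trivial. With probability $(1\pm x)/2$, the output of $\odot$ has

$$T^2=\frac{a+a'\pm2x}{(1\pm x)^2},\qquad1-T^2=\frac{(1-a)(1-a')}{(1\pm x)^2}.$$

Hence $1-(\mathsf a\odot\mathsf a')_1=(1-a)(1-a')/(1-aa')$, which implies (9). Similarly,

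$$\omega(\mathsf a\odot\mathsf a')=(1-a)^N(1-a')^N\,\bar w\,\big[a+a'-2x\tanh\big((2N+1)\,\mathrm{artanh}\,x\big)\big],$$

where $\bar w=\frac12\sum_\pm(1\pm x)^{-2N-1}\ge1$. The bracket is nonnegative and at least $a+a'-2(2N+1)aa'$. Using $(1-a)^N\ge1-a-(N-1)a(1-a)$ and $\omega\le\nu$, we obtain (11).

Next consider a $\odot$-product of factors with $T^2=a_i$. If all $a_i\le1/2$, its value of $\nu$ is at most $\sum_ia_i$ by (9). If some $a_i>1/2$, that value is at most $1-a_i$. Either way it is at most $2\sum_ia_i(1-a_i)$.

Finally, for $1\le i\le j/2$, (9) gives

$$1-(\mathsf y^{\odot j})_1\ge(1-\mathsf y_1)^j\big(1+\nu(\mathsf y^{\odot i})^2\big).$$

Apply this with $i=1$ and with $i=\lfloor j/2\rfloor$. For the latter, $\nu(\mathsf x)\le4\nu(\mathsf y^{\odot i})+2\nu(\mathsf y)$, and (12) follows. ∎

### C. Proof of Proposition 7

*The derivative.* The density $S_k$ is affine in each $\mathsf z^{(l)}$. Its linear part $W_{kl}$ in that argument preserves $\mathcal K$. Let $\mathcal F$ be the entropy of $u$ given $y$ and observations of all $K$ bits. By the chain rule and (7), $\mathcal F$ equals $\langle\mathbf 1-S_k,\mathbf 1-\mathsf z^{(k)}\rangle$ plus a term independent of $\mathsf z^{(k)}$. Computing a mixed difference of $\mathcal F$ in both orders gives

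$$\langle W_{kl}\Delta,\Delta'\rangle=\langle\Delta,W_{lk}\Delta'\rangle.$$

So $S'=\frac1K\sum_{k\ne l}W_{kl}$ is symmetric. Integrating the derivative of $\mathcal F$ along $\mathsf z^{(l)}=q\mathbf 1$, $0\le q\le1$, gives $\int_0^1s=I_u/K$.

Let $\pi$ be the posterior of $(c_k,c_l)$ given $y$ and the observations of the other bits. If $c_l$ is observed with reliability $T$, the conditional Bhattacharyya parameter of $c_k$ is $\varphi(T)+\varphi(-T)$, where

$$\varphi=\sqrt{P_0P_1},\qquad P_i(T)=\pi_{i0}(1+T)+\pi_{i1}(1-T).$$

Since $P_0P_1\ge|\det\pi|(1-T^2)$,

$$-\varphi''=\frac{(\det\pi)^2}{(P_0P_1)^{3/2}}\le\frac{|\det\pi|^{1/2}}{(1-T^2)^{3/2}}.$$

Thus $\varphi(T)+\varphi(-T)-2|\det\pi|^{1/2}\sqrt{1-T^2}$ is even and convex. It follows that $b(W_{kl}\Delta)\le2\,\mathrm E|\det\pi|^{1/2}\,b(\Delta)$ on $\mathcal K$. Lemma 5 gives

$$\|W_{kl}+W_{lk}\|\le4\,\mathrm E|\det\pi|^{1/2}.$$

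*Individual bits.* Now let $1\le\sigma\le M$. Then $G=\Omega(\sigma)$ and $\mathrm E[\,|Z|\mid y]=O(\sigma)$. Put $\theta_k=2^{-|k-\log\sigma|}$. Call bit $k$ *high* if $2^k\ge\sigma$, and *low* otherwise.

The bit $c_k$ changes at no more than $M2^{-k}$ of the $M$ cyclic steps of $u$. Guessing a high bit from the integer nearest to $y$ therefore fails with probability $O(\theta_k)$. So $\mathrm E[1-T]=O(\theta_k)$ under $S_k$, whatever the observation channels are.

Flipping $c_k$ alone moves $u$ by less than $2^{k+1}$. Even if all other bits are known, its log-likelihood ratio is at most $t2^{k+1}(2|Z|+2^{k+1})$ in modulus. So a low bit has $\mathrm ET=O(\theta_k)$.

Let $\iota_k$ be $1$ for high bits and $0$ for low bits. By (8), for all observation channels,

$$\|S_k-\iota_k\mathbf 1\|+|b(S_k)-\iota_k|=O(\theta_k^{1/2}).\tag{31}$$

1) Summing (31) and using $\int s=I_u/K$ proves everything except the bound on $S'$. For that bound, note that $\det\pi=\mathrm{Cov}_\pi(c_k,c_l)$. Its modulus is at most $\mathrm{Var}_\pi(c_k)$, and also at most $\mathrm E_\pi|\pi(c_k=1\mid c_l)-\frac12|$. The first bound handles high bits and the second handles low bits. They give $\mathrm E|\det\pi|=O(\min\{\theta_k,\theta_l\})$, and $\sum_{k,l}\min\{\theta_k,\theta_l\}^{1/2}=O(1)$.

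2) The vector $W_{mk}\mathbf 1$ is a difference of two values of $S_m$. By (31),

$$|I(W_{km}\Delta)|=|\langle W_{mk}\mathbf 1,\Delta\rangle|=O(\theta_m^{1/2})\|\Delta\|.$$

The number $I(W_{kl}\mathbf 1)$ is a difference of two values of $I(S_k)$. It thus changes by $O(\|\mathsf z-\mathsf z'\|)$ when the remaining channels are changed from $\mathsf z$ to $\mathsf z'$ one at a time. It is also $O(\min\{\theta_k,\theta_l\}^{1/2})$ in modulus. Take the geometric mean of these two bounds and sum over $k$ and $l$.

3) For $\mathsf z^{(l)}=q_l\mathbf 1$, the function $\mathcal F$ is multi-affine in the $q_l$, with $\partial_k\mathcal F=I(S_k)-1$. By (31), each partial derivative of order two or three is $O(\theta^{1/2})$, where $\theta$ is the least $\theta_k$ among its indices.

Define $\tilde s$ in the same way as $s$, but with $q_l=0$ whenever $|l-\log\sigma|>B$. Clearly $\tilde s(0)=s(0)$. Changing these variables one at a time bounds $K(|s-\tilde s|+|s'-\tilde s'|)$ by a constant times

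$$\sum_{k,m}\ \sum_{|l-\log\sigma|>B}(\theta_k\theta_m\theta_l)^{1/6}=O(2^{-B/6}).$$

Finally, $K\tilde s-I_u$ is the diagonal restriction of a multi-affine function of at most $2B+1$ variables that is $O(1)$ on the unit cube. Expansion over the vertices of the cube bounds its coefficient sum by $O(3^{2B+1})$.

4) The first claim follows because bit $0$ is low and has $\mathrm ET=O(1/\sigma)$.

For the second, choose a high bit $k\le K-2$ with $2^k=O(\sigma)$ and with $\mathrm ET\ge1/2$ in the absence of observations. The function $y\mapsto\mathrm E[(-1)^{c_k}\mid y]$ reaches modulus $1/2$, and changes sign under a shift by $2^{k+1}$. It is Lipschitz, with derivative at most $4t\,\mathrm E[\,|Z|\mid y]=O(1/\sigma)$ in modulus. Hence $\Pr[a\le T\le2a]=\Omega(a)$ for $a\le1/4$. Take $a=1/(4\sqrt N)$. ∎

### D. Proof of Proposition 8

Continuity follows from uniqueness and compactness. Monotonicity follows from that of the iteration started at $\mathbf 0$.

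Consider the increments $\Delta\beta,\Delta\mathsf x,\Delta\mathsf y$ between two points of the curve, and write $\approx$ for equality up to $O((\Delta\beta)^2+\|\Delta\mathsf x\|^2)$. Since $Q$ is bounded, $\|\Delta\mathsf y\|=O(\|\Delta\mathsf x\|)$, and

$$\Delta\Psi\approx\langle\mathbf 1-\mathsf y,\Delta\mathsf x\rangle-j\langle\mathbf 1-\mathsf x,\Delta\mathsf y\rangle.$$

By (3) and (7),

$$\langle\mathbf 1-\mathsf y,\mathbf 1-\mathsf x-\Delta\mathsf x\rangle=(1-\beta-\Delta\beta)\,H\big(\mathsf y\odot(\mathsf y+\Delta\mathsf y)^{\odot j}\big).$$

Expand the right side multilinearly. A term with two or more factors $\Delta\mathsf y$ has the form $\langle\Delta\mathsf y,V\Delta\mathsf y\rangle$ with $V$ bounded. Therefore

$$\langle\mathbf 1-\mathsf y,\Delta\mathsf x\rangle\approx h\,\Delta\beta+j\langle\mathbf 1-\mathsf x,\Delta\mathsf y\rangle,$$

and so $\Delta\Psi\approx h\,\Delta\beta$.

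Each coordinate of $\mathsf x(\beta)$ is continuous and monotone with values in $[0,1]$. Over partitions of vanishing mesh we thus have $\sum\|\Delta\mathsf x\|^2\le\sum_m\gamma_m\max|\Delta\mathsf x_m|\to0$. Summing the increments proves the identity.

For an admissible design, $\mathbf 0=Y(\mathbf 0)=v_1S(\mathbf 0)$. The most significant bit is not independent of $y$, so $S(\mathbf 0)\ne\mathbf 0$. Hence $v_1=0$ and $\Psi(\mathbf 0)=0$. ∎

### E. Proof of Lemma 10

The function $P(w)=F'(w)/(2w)$ is even, entire of type at most $\tau$, and nonnegative on $\mathbb R$. It satisfies $\int_{\mathbb R}P(w)|w|\,dw\le A$.

The Fejér–Riesz theorem for entire functions [17, Sec. 7.5] states that such a nonnegative integrable function equals $|q|^2$ on $\mathbb R$, for an entire $q$ of type at most $\tau/2$. Replacing $q$ by its even part preserves $q(0)$ and does not increase $\int|q|^2|w|\,dw$.

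Now $\Gamma(x)=q(|x|)$, $x\in\mathbb R^2$, has $\|\Gamma\|_2^2\le\pi A$. It extends to an entire function on $\mathbb C^2$ that is $O(e^{\tau|\mathrm{Im}\,x|/2})$, because $|\mathrm{Im}\sqrt{x_1^2+x_2^2}|\le|\mathrm{Im}\,x|$. By the Paley–Wiener theorem, its spectrum lies in the disc of radius $\tau/2$. Fourier inversion and the Cauchy–Schwarz inequality give

$$\frac{F''(0)}2=|\Gamma(0)|^2\le\frac{\pi(\tau/2)^2}{(2\pi)^2}\,\pi A=\frac{A\tau^2}{16}.\qquad∎$$

### F. Proof of Proposition 12

We use the standard facts $|\mathrm{jinc}\,w|\le e^{|\mathrm{Im}\,w|}$ and $\int_0^\infty w\,\mathrm{jinc}^2w\,dw=2$. Since $|\mathrm{Im}\,\mathrm{artanh}|<\pi/4$ on the unit disc, $J$ is analytic and bounded by $K^r$ on $|p|<1/r$. Its $n$-th coefficient is therefore at most $K^rr^n$ in modulus. Truncation at degree $K$ changes $J$ and $J'$ on $[0,1]$ by exponentially small amounts.

On $[0,1]$ we have $0\le J\le J(0)=1$ and $J'=O(\ln^2K)$. The substitution $rp=\tanh^2x$, for which $r\,dp\le2x\,dx$, gives $\int_0^1J\le\pi^2/(r^3\ln^2K)$. Consequently,

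$$\frac1{KD}\le\mu=O(1/K),\qquad\mu'=O(\ln^2K/K),\qquad\int_0^1\mu\le\frac{\pi^2\kappa}{jr^3K\ln^2K}+\frac3{KD}.$$

The sum in the definition of $e$ has degree less than $D^2$ and coefficient sum $O(D^{58}/K)$. Writing $e(p)=\sum_{d\ge2}e_dp^{d-1}$, we obtain

$$\sum_dd^2|e_d|=O(D^{62}/K+K^{r-1})=O(D^{-4}).$$

On $[0,1]$ we also have $e''=O(D^{62}/K)$. Moreover $e'=O(\varepsilon D)$, because $|1-\tilde s|+|\tilde s'|=O(\varepsilon)$ there.

The coefficients $\phi_d$ are of order $d^{-1-1/j}$. Hence $\Phi_1(1)$ is of order $D^{-1/j}$, and $1-\Phi_0(1)=O(K^{-2})$. By Proposition 7 and (21), $\frac1{2K}\le1-s(1)\le\varepsilon$, while $\int_0^1\mu=o(1/K)$. Thus

$$\eta\Phi_1(1)=e(1)-(1-\Phi_0(1))$$

lies between $\Omega(1/K)$ and $O(\varepsilon)$, which gives $8\varepsilon\le\eta\le\varepsilon D$. Since $e_d=o(\phi_d)$ uniformly in $d$, the claims about the $v_d$ follow. So does (22), because $\Phi_0'\ge1/j$ and $0\le\Phi_0'-\Phi_1'\le D$.

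Next,

$$\begin{aligned}\Phi_0(p)-f(p)={}&\int_0^p\mu+\sum_{d\le D}\phi_dp^{d-1}(\tilde s-s)(p^d)+\sum_de_dp^{d-1}\big(1-s(p^d)\big)\\&+\sum_{D<d\le K^{2j}}\phi_dp^{d-1}\Big[\eta+(1-\eta)\big(1-s(p^d)\big)\Big].\end{aligned}$$

The first two sums and their derivatives are $O(D^{-2}/K)$. The last sum is nondecreasing, because $|s'|\le\varepsilon\le\eta/8$. Its integral over $[0,1]$ is at most $2\eta\Phi_1(1)/D=O(\varepsilon/D)$. This proves (23). It also proves (25), since $1-I_u/R=(j+1)\int_0^1(\Phi-f)$ and $\kappa\to\kappa_*$.

Finally, $v_2=\frac1j(2-s(0))-\frac\kappa{jK}-\frac2{KD}$ and $S(\mathbf 0)_1=s(0)+\kappa/K$. Their product is $\frac1j-\frac2{KD}+O(\varepsilon^2)$, which proves (24). ∎
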